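\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,xspace}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assume}{Assumption}

\newcommand{\alift}{\textsc{ALDrIFT}\xspace}
\newcommand{\model}{\mathcal{L}}
\newcommand{\tv}{d_{\mathrm{tv}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prev}{{\tau^-}}
\renewcommand{\epsilon}{\varepsilon}

\title{A Short Proof of the Sample Complexity of \alift\\ via Rejection Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of sampling from a distribution proportional to $\model(s)e^{-T d(s)}$, where $\model$ is a generative prior and $d$ is a cost available through evaluations. Awasthi, Gollapudi, Kumar, and Munagala proved that, under an assumption they call coarse learnability, their algorithm \alift reaches exponentially small total variation error with polynomially many samples.

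We give a short, self-contained proof of this theorem for the same algorithm and parameters. It rests on two observations. Each Metropolis--Hastings chain in \alift passes through the output of a rejection sampler, and each training set can be replaced by an exact one at a small cost in failure probability. The proof needs neither a mixing theorem nor an error recurrence, and it invokes coarse learnability only for exact samples.
\end{abstract}

\section{Introduction}

In model-based optimization, one alternates between drawing candidates from a model and refitting the model to the better ones. A finite-sample analysis has to account for the feedback in this loop: an imperfect model produces imperfect data, on which the next model is trained. The main theorem of \citet{agkm} controls this feedback for a learner that merely covers its target up to a polynomial factor. This paper gives a simpler proof of that theorem.

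\subsection{Annealing with Learned Proposals}

\alift moves from the prior $\model$ to the target $p_T\propto\model e^{-Td}$, where $0\le d\le D$, in $\lceil TD\rceil$ temperature steps. At each step it generates $m$ samples by independent Metropolis--Hastings (IMH), with the previous model as the proposal, and fits the next model to them. The theorem says that for $m=\poly(T,D)$, with high probability, the final samples have total variation error $O(e^{-m^\alpha})$ for a constant $\alpha>0$.

\medskip\noindent{\bf The Original Argument.}
The proof of \citet[Section~4.1]{agkm}, the only one we know, first conditions on all the roughly $m^3$ proposals of a step avoiding the set that the model fails to cover. It then identifies the conditioned process with an IMH chain on a restricted space, applies the uniform ergodicity theorem for such chains \citep{tierney,mengersen}, and undoes the restriction. Finally, it passes the sampling error to the next model through a robustness term in the learning assumption. This gives a recurrence that grows by a factor $e^{O(TD)}$, which the exponential tail in the assumption must absorb.

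\medskip\noindent{\bf Mixing via Rejection Sampling.}
We instead run a rejection sampler with threshold $C$ on the chain's own proposals and coins. Any proposal it rejects has density ratio below $C$. So when it first accepts, the chain is at a state of ratio below $C$, and must accept too. The chain is then close to the target, and later steps cannot move it away. Poorly covered states need not be avoided, so we analyze the chain exactly as it is run.

\medskip\noindent{\bf Learning from Exact Samples.}
If one sample is within $\gamma$ of the target in total variation, then the training set is within $m\gamma$ of an exact one. The learner therefore meets its guarantee for exact data, except with additional probability $m\gamma$. Sampling error enters only the failure probability, and every model satisfies the same coverage bound. There is no recurrence to solve.

\medskip\noindent{\bf Summary of Contributions.}
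\begin{itemize}
\item \textbf{A Simpler Proof:} Section~\ref{sec:proof} proves the main theorem from one elementary lemma and one union bound, with no appeal to Markov chain convergence theory.
\item \textbf{A Weaker Hypothesis:} The proof does not use the robustness term. The special case of coarse learnability that \citet{agkm} offer for intuition is already sufficient.
\item \textbf{The Non-Convex Example:} Separately, Section~\ref{sec:nonconvex} uses a similar change of training set to shorten their verification of the assumption for quadratically bounded costs.
\end{itemize}

\subsection{Related Work}

The algorithm, the assumption, and the theorem are due to \citet{agkm}. We also keep their choice of parameters and their bound on the ratio of consecutive targets.

\paragraph{IMH and Rejection Sampling.}
\citet{liu} compares the two methods. When the density ratio is globally bounded, a proposal accepted by rejection sampling is accepted by IMH from every state. This fact underlies perfect sampling with IMH \citep{murdoch,corcoran,murray}. Our Lemma~\ref{lem:chain} adapts it by noting that, for a chain started from its proposal, the rejections themselves supply the bound. For unbounded ratios, \citet{deligiannidis} obtain convergence rates by coupling two chains.

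\paragraph{Approximate Rejection Sampling.}
The error of rejection sampling with a finite threshold and budget is analyzed by \citet{block} and \citet{huang}, and the proof of Lemma~\ref{lem:chain} repeats this calculation. The inequality in the lemma is not new either. \citet{shin} prove a sharper form of it for a selection rule called uniform race, through a monotonicity comparison with rejection sampling, and show that this rule has the same output law as IMH started from its proposal. Our argument works directly on the chain.

\paragraph{Coupling with Exact Samples.}
Replacing approximate samples by exact ones, one stage at a time, is a standard device in the analysis of annealing. See \citet{lovasz} for volume computation and \citet{marion} for sequential Monte Carlo. We apply it to the input of the learner.

\section{The Framework and the \alift Algorithm}
\label{sec:model}

Let $S$ be the solution space and $d:S\to[0,D]$ the cost. We identify distributions on $S$ with their densities with respect to a fixed measure, such as counting or Lebesgue measure. For a prior $\model$ and $\tau\in[0,T]$, put
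\[
p_\tau(s)\propto\model(s)\,e^{-\tau d(s)}.
\]
As in \citet{agkm}, the prior and all fitted models can be sampled, and their densities evaluated. Total variation distance is denoted by $\tv$. We use that it is convex, that it does not increase when one randomized map is applied to both distributions, and that $\tv(P^{\otimes m},Q^{\otimes m})\le m\,\tv(P,Q)$.

\medskip\noindent{\bf The IMH Chain.}
For a target $p$ and a proposal $q$, let $r=p/q$, with $r=\infty$ where $q=0$. Draw $\hat s_0,\dots,\hat s_M\sim q$ and $u_1,\dots,u_M\sim\mathrm{Uniform}(0,1)$, all independently. The chain starts at $s_0=\hat s_0$ and moves by
\begin{equation}\label{eq:imh}
s_i=\begin{cases}\hat s_i&\text{if }u_i\,r(s_{i-1})\le r(\hat s_i),\\ s_{i-1}&\text{otherwise.}\end{cases}
\end{equation}
This rule needs $p$ only up to a constant factor. If the current state has law $p$, an accepted move from $x$ to $y$ has density $\min\{p(x)q(y),\,p(y)q(x)\}$. This is symmetric in $x$ and $y$, so each step preserves $p$.

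\medskip\noindent{\bf The Algorithm.}
\alift takes a sample size $m$, and sets $M=m^2$ and $\model_0=\model$. It visits the temperatures $\tau=\min(k/D,T)$ for $k=1,\dots,N$, where $N=\lceil TD\rceil$. Writing $\prev$ for the temperature before $\tau$ (initially $0$), the step at $\tau$ is:
\begin{enumerate}
\item Run $m$ independent IMH chains of length $M$ with target $p_\tau$ and proposal $\model_\prev$. Let $S_\tau$ consist of their final states.
\item Fit the model $\model_\tau$ to $S_\tau$.
\end{enumerate}
Given the earlier steps, the points of $S_\tau$ are i.i.d. Their common law $\hat p_\tau$ is the \emph{sampling distribution} of $S_\tau$. It is random, since it depends on $\model_\prev$.

\section{Sample Complexity under Coarse Learnability}
\label{sec:coarse}

The learner is required to cover most of its target up to a factor $K$.

\begin{assume}[Coarse Learnability; \citealp{agkm}]\label{ass:learn}
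For all $\tau\in[0,T]$, $K\ge\poly(T,D)$, and $\epsilon,\delta\in(0,1)$, a sample size $m=\poly(K/\delta,\ln(1/\epsilon))$ suffices for the following. A model $\model_\tau$ fitted to $m$ independent samples from a distribution $\hat p$ satisfies, with probability at least $1-\delta$,
\[
\Pr_{s\sim p_\tau}\bigl[p_\tau(s)>K\model_\tau(s)\bigr]\le O\bigl(\tv(\hat p,p_\tau)\bigr)+\epsilon .
\]
\end{assume}

If fitting depends on earlier steps, as with a warm start, the guarantee is understood to hold given those steps. The original proof uses it in the same way.

Take $\hat p=p_\tau$, $\epsilon=e^{-K}$, and $\delta=1/K$. The required sample size is then at most $K^{1/\beta}$ for a constant $\beta\in(0,1)$. Putting $K=m^\beta\le m$ gives the following consequence, also recorded by \citet{agkm}.

\begin{quote}
{\bf Assumption~\ref{ass:learn} for exact samples.} Let $\epsilon=e^{-m^\beta}$, and call $\model_\tau$ \emph{good} if
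\[
\Pr_{s\sim p_\tau}\bigl[p_\tau(s)>m\model_\tau(s)\bigr]\le\epsilon .
\]
For $m\ge\poly(T,D)$, a model fitted to $m$ independent samples from $p_\tau$ is good with probability at least $1-m^{-\beta}$.
\end{quote}

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass:learn} holds, or just its form for exact samples. For every $m$ above a threshold polynomial in $T$ and $D$, \alift draws $m(M+1)N$ samples, and with probability at least $1-2Nm^{-\beta}$,
\[
\tv(\hat p_T,p_T)\le 4e^{-m^\beta}.
\]
\end{theorem}

The failure probability is at most $\rho$ once $m\ge(2N/\rho)^{1/\beta}$. So for any inverse polynomial $\rho$ we can take $m=\poly(T,D)$, and the sample complexity is $O(mM\lceil TD\rceil)=\poly(T,D)$. This is the main theorem of \citet[Theorem~1]{agkm}, with $\alpha=\beta$ and the same order of failure probability as in their proof.

\subsection{Proof of Theorem~\ref{thm:main}}
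\label{sec:proof}

We first analyze a single chain, in the notation of \eqref{eq:imh}.

\begin{lemma}\label{lem:chain}
Let $C\ge1$, and suppose $\Pr_{s\sim p}[r(s)>C]\le\eta\le1/2$. Then the law $\hat p$ of $s_M$ satisfies
\[
\tv(\hat p,p)\le\eta+e^{-M/(2C)}.
\]
\end{lemma}

\begin{proof}
Draw one more independent uniform $u_0$. Let $J$ be the first index $i\in\{0,\dots,M\}$ that passes the rejection sampling test $u_iC\le r(\hat s_i)$, with $J=\infty$ if none does. If $J\le M$, then $s_J=\hat s_J$. This is clear for $J=0$. For $J\ge1$, the state $s_{J-1}$ is an earlier proposal, which failed the test and so has $r<C$. Hence
\[
u_J\,r(s_{J-1})\le u_JC\le r(\hat s_J),
\]
and the chain accepts $\hat s_J$.

Let $g=\min(p,Cq)$ and $a=\int g$. Since $g=p$ on $\{r\le C\}$, we have $1/2\le 1-\eta\le a\le1$. A proposal lands at $s$ and passes the test with density $g(s)/C$. Therefore
\[
\Pr[J=\infty]=(1-a/C)^{M+1}\le e^{-M/(2C)},
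\]
and given $J=j\le M$, the state $s_j$ has density $g/a$. This density is at least $p$ on $\{r\le C\}$, so it is within $\eta$ of $p$. The steps after $j$ use fresh randomness and preserve $p$, so given $J=j$, the law of $s_M$ is also within $\eta$ of $p$. Averaging over $J$ proves the lemma.
\end{proof}

It remains to show that a good model is likely to be followed by a good model.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each of the $N$ steps runs $m$ chains with $M+1$ proposals each, which gives the sample count. Take $m\ge2$ large enough that the assumption for exact samples applies and that
\begin{equation}\label{eq:large}
e^{-m/(2e)}\le\epsilon\qquad\text{and}\qquad 4m\epsilon\le m^{-\beta}.
\end{equation}
Both inequalities hold once $m$ exceeds a constant depending on $\beta$.

Fix a step $\tau$, condition on all earlier steps, and suppose $\model_\prev$ is good. We obtain $p_\tau$ from $p_\prev$ by multiplying by $e^{-(\tau-\prev)d}\in[1/e,1]$ and normalizing, so $p_\tau\le e\,p_\prev$. Thus
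\[
\Pr_{p_\tau}\bigl[p_\tau>em\,\model_\prev\bigr]\le e\Pr_{p_\prev}\bigl[p_\prev>m\,\model_\prev\bigr]\le e\epsilon\le 1/2 .
\]
Lemma~\ref{lem:chain}, with $C=em$ and $M=m^2$, gives
\begin{equation}\label{eq:step}
\tv(\hat p_\tau,p_\tau)\le e\epsilon+e^{-m/(2e)}\le4\epsilon .
\end{equation}
The law of the training set $S_\tau$ is therefore within $4m\epsilon$ of $p_\tau^{\otimes m}$. On a training set from $p_\tau^{\otimes m}$, the learner fails to return a good model with probability at most $m^{-\beta}$. So on $S_\tau$ it fails with probability at most $m^{-\beta}+4m\epsilon\le2m^{-\beta}$.

The initial model $\model_0=p_0$ is good. By a union bound over the step at which the first failure occurs, all models are good with probability at least $1-2Nm^{-\beta}$. In that case \eqref{eq:step} holds at every step, including $\tau=T$.
\end{proof}

\noindent{\bf Remark.}
The proof uses the value of $\epsilon$ only through \eqref{eq:large}. For instance, a learner that achieves only $\epsilon=m^{-2}$ on exact samples still yields $\tv(\hat p_T,p_T)\le4m^{-2}$, with the same bound on the failure probability.

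\section{Coarse Learnability for Bounded Non-Convex Costs}
\label{sec:nonconvex}

This section is independent of Theorem~\ref{thm:main}. We consider the example of \citet[Section~5]{agkm}, in which $S=\mathbb R^n$, the prior is $\mathcal N(x_0,I_n/\mu_0)$, and for some $x^*$ and $0<\mu_d\le L_d$,
\[
\tfrac{\mu_d}{2}\|x-x^*\|^2\le d(x)-d(x^*)\le\tfrac{L_d}{2}\|x-x^*\|^2\qquad\text{for all }x.
\]
Put $\mu_\tau=\mu_0+\tau\mu_d$. The fitted model is $\model_\tau=\mathcal N(\hat\omega,2I_n/\mu_\tau)$, where $\hat\omega$ is the mean of $m$ independent samples from $p_\tau$. Let
\[
\kappa=\max(2,L_d/\mu_d),\qquad E=\tfrac{\mu_0}{2}\|x_0-x^*\|^2,\qquad B=\kappa^{n/2}e^{E}.
\]
They show that $\sup_x p_\tau(x)/\model_\tau(x)\le2^{n/2}B^5e^{1+2n}$ with probability $1-\delta$, for $m$ of order $(n+\ln(1/\delta))\ln B$. Their proof bounds $p_\tau$ by a Gaussian envelope, and then controls $\hat\omega$ through the Donsker--Varadhan formula and sub-Gaussian concentration. We keep the envelope, and compare the training set with one drawn from it.

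\begin{theorem}\label{thm:gauss}
For $\tau\ge0$, $\delta\in(0,1)$, and $m\ge2\ln(1/\delta)$, with probability at least $1-\delta$,
\[
\sup_x\frac{p_\tau(x)}{\model_\tau(x)}\le e\,2^{3n/2}B^3 .
\]
\end{theorem}

\begin{proof}
Write $p_\tau\propto e^{-f}$, where $f(x)=\frac{\mu_0}2\|x-x_0\|^2+\tau(d(x)-d(x^*))$. The function $f$ lies above a nonnegative quadratic with Hessian $\mu_\tau I_n$. If $\bar x$ is the minimizer of that quadratic, then $f(x)\ge\frac{\mu_\tau}2\|x-\bar x\|^2$. Also, $f$ lies below a quadratic with Hessian $(\mu_0+\tau L_d)I_n\preceq\kappa\mu_\tau I_n$, whose minimum is at most its value $E$ at $x^*$. So $\int e^{-f}\ge e^{-E}(2\pi/(\kappa\mu_\tau))^{n/2}$. Together these give $p_\tau\le B\phi$, where $\phi=\mathcal N(\bar x,I_n/\mu_\tau)$.

Let $R=\mu_\tau\|\hat\omega-\bar x\|^2$. Since $\|x-\hat\omega\|^2\le2\|x-\bar x\|^2+2\|\hat\omega-\bar x\|^2$, for all $x$ we have
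\[
\frac{p_\tau(x)}{\model_\tau(x)}\le B\,2^{n/2}\exp\Bigl(\tfrac{\mu_\tau}4\|x-\hat\omega\|^2-\tfrac{\mu_\tau}2\|x-\bar x\|^2\Bigr)\le B\,2^{n/2}e^{R/2}.
\]
Up to this point we have followed \citet{agkm}. Now, if the samples came from $\phi$, then $mR$ would have the $\chi^2_n$ distribution, giving $\E\,e^{mR/4}=2^{n/2}$. As $p_\tau^{\otimes m}\le B^m\phi^{\otimes m}$, the actual samples satisfy $\E\,e^{mR/4}\le B^m2^{n/2}$. By Markov's inequality, with probability at least $1-\delta$,
\[
e^{R/2}\le\bigl(B^m2^{n/2}/\delta\bigr)^{2/m}\le e\,2^nB^2. \qedhere
\]
\end{proof}

\section{Conclusion}

The guarantee for \alift follows from a single invariant: each model covers its own target, with the same parameters at every temperature. Maintaining it requires understanding the learner only on exact samples. The price of this reduction is a term of order $Nm\epsilon$ in the failure probability, so our argument does not cover learners whose uncovered mass decays as slowly as $m^{-1/2}$. It would be interesting to know when such learners suffice.

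\end{document}
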